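\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\rep}{\widehat\theta^{\mathsf{rep}}}
\newcommand{\plug}{\widehat\theta^{\mathsf{plug}}}
\newcommand{\med}{\widehat\theta^{\mathsf{med}}}

\title{Sharp instance-dependent risk and span-free $\ell_\infty$-bounds\\ for tabular policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difficulty of estimating the value function of a Markov reward process varies widely between instances. Existing guarantees that match the asymptotic efficiency bound require the number $N$ of samples per state to be quadratic in the horizon $H=1/(1-\gamma)$. We study the problem down to $N\asymp H\log^2H$, assuming only finite variances. For an estimator that replays the data without replacement, we give a closed formula for the mean-squared error at every state of every instance. It is accurate up to a factor $1\pm O(H\log^2N/N)$ and a negligible additive term, whatever the number of states. A median of such estimates satisfies $\ell_\infty$-bounds that do not involve the span of the value function. On average over a small neighborhood of any instance, no estimator improves on replay by more than a factor close to one. We also identify a second-order term in the minimax risk, and show that the plug-in estimator can be worse than replay by a polynomial factor in $H$.
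\end{abstract}

\section{Introduction}

Queues, inventories and controlled systems running under a fixed policy are commonly described by Markov reward processes (MRPs). The value function of an MRP records the discounted reward to be expected from each starting state. When the dynamics are available only through a simulator, this function must be estimated. The task is called policy evaluation, and accuracy in the $\ell_\infty$-norm is what policy improvement requires of it.

Worst-case rates say little about a particular MRP, so one wants bounds that depend on the instance. Consider an MRP with $D$ states, transition matrix $P$, discount factor $\gamma$ and value function $\theta^*$, and write
\[
H=\frac1{1-\gamma},\qquad G=(I-\gamma P)^{-1},\qquad L=\log(8D/\delta).
\]
Pananjady and Wainwright \cite[Theorem 1(b)]{PW} proved that with $N\gtrsim\gamma^2H^2L$ samples per state, the plug-in estimator satisfies
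\begin{equation}\label{eq:PW}
\|\plug-\theta^*\|_\infty\lesssim\sqrt{\frac LN}\Big(\gamma\|G\sigma(\theta^*)\|_\infty+H\|\rho\|_\infty\Big)+\frac{\gamma HL}{N}\|\theta^*\|_{\rm span}
\end{equation}
with probability $1-\delta$. Here $\sigma(\theta^*)$ collects the standard deviations of the next-state value, and $\rho$ the sub-Gaussian parameters of the rewards.

This paper improves the leading functional in \eqref{eq:PW}, removes the span term, weakens the noise assumption and lowers the sample size to nearly linear in $H$, all in one guarantee. For the mean-squared error we obtain a two-sided formula.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Paper & Algorithm & Sample size & Leading term & Further terms\\\hline
\cite{PW} & plug-in & $H^2$ & as in \eqref{eq:PW} & span of $\theta^*$\\
\cite{PW} & median of means & $1$ & $H\|s\|_\infty/\sqrt N$ & none\\
\cite{LWCC} & plug-in & $H$ & $\|Gs\|_\infty/\sqrt N$ & $\|\theta^*\|_\infty$\\
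\cite{KPRWJ} & variance reduction & $H^2$ & $\nu/\sqrt N$ & span, initial error\\
This paper & replay & $H$ & $\|v_N\|_\infty^{1/2}$, two-sided & negligible\\\hline
\end{tabular}
\caption{Instance-dependent guarantees, with logarithms suppressed and rewards noiseless. The functionals $s$, $\nu$ and $v_N$ are defined in Sections~\ref{sec:bg} and~\ref{sec:main}. The last row refers to the largest root-mean-squared error over states.}
\end{table}

\paragraph{Related work:}
The worst-case theory goes back to Azar et al.~\cite{AMK}. Zurek and Chen~\cite{ZC} have recently obtained sharp logarithmic factors at all accuracy levels. Instance-dependent work has improved \eqref{eq:PW} in two separate ways. Li et al.~\cite{LWCC} used a high-order expansion to lower the sample size to order $H$, up to logarithms. They keep the leading functional and a term of order $H\|\theta^*\|_\infty/N$. Khamaru et al.~\cite{KPRWJ} identified the smaller functional $\nu$ that governs the asymptotic local minimax risk. Their finite-sample upper and lower bounds need $N\gtrsim H^2$, and they ask whether this can be relaxed. Also for large samples, Mou et al.~\cite{MKWBJ} refine the logarithmic factor to a Gaussian complexity, and Khamaru et al.~\cite{KXWJ} give data-dependent bounds.

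The estimator we study rests on known ideas. Trajectories that use each stored transition at most once appear in Fonteneau et al.~\cite{FMWE} and Mandel et al.~\cite{MLBP}. Averaging over all of them gives a U-statistic~\cite{Hoe}. Mannor et al.~\cite{MSST} approximate the bias and variance of the plug-in estimator. Gr\"unew\"alder and Obermayer~\cite{GO} derive the optimal unbiased estimator from trajectory data by Rao--Blackwellization, and Shi et al.~\cite{SWCS} use higher-order U-statistics for debiasing. What is new here is the finite-sample risk analysis. Its main step is a bound on the correlations created when a trajectory can meet the same observations in different orders (Lemma~\ref{lem:cross}).

\paragraph{Contributions:}
Theorem~\ref{thm:risk} shows that the mean-squared error of the replay estimator is given by an explicit vector $v_N$ once $N\gtrsim H\log^2(eH)$. The asymptotic variance is the first term in a series for $v_N$, and the later terms can dominate when $N\ll H^2$. Theorem~\ref{thm:lb} gives two lower bounds. One shows local optimality around every instance with constant close to one. The other shows that a second-order term is unavoidable, so that the sample size $H^2$ is necessary for the rate in \cite{KPRWJ}. Corollary~\ref{cor:sup} contains the $\ell_\infty$-bounds that improve \eqref{eq:PW}.

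The layered MRP of Section~\ref{sec:layer} shows the size of the gain. Take $N=H^{3/2}$ and ignore logarithms. The right side of \eqref{eq:PW} is then of order $H^{1/4}$, and the actual plug-in error is at least of order $H^{-1/2}$. Our bound is of order $H^{-3/4}$.

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The standard basis vectors are $e_j$, and $\|\theta\|_{\rm span}=\max_j\theta_j-\min_j\theta_j$. The order $\preceq$, the product $\circ$ and squares of vectors are entrywise. For a random variable, $\|\cdot\|_2$ is the $L^2$-norm. The symbols $c,C,c_1,\dots$ denote positive universal constants, and the unnumbered ones may vary between occurrences.

\section{Background and problem formulation}\label{sec:bg}

\subsection{Markov reward processes and value functions}

We describe an MRP on $[D]$ by a collection $\mu=(\mu_1,\dots,\mu_D)$. Here $\mu_j$ is the joint law of the next state $X$ and the reward $R$ at state $j$. We assume only that $\E_{\mu_j}R^2<\infty$, and $X$ and $R$ may be dependent. Let $p_j$ be the law of $X$, let $P$ be the matrix with rows $p_j$, and let $r_j=\E_{\mu_j}R$. For $\gamma\in(0,1)$, the value function is $\theta^*=\theta(\mu)=Gr$.

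For $u\in\mathbb R^D$, put $\sigma_j^2(u)=\Var_{X\sim p_j}(u_X)$. The Bellman residual and its variance are
\[
\xi(j,X,R)=R+\gamma\theta^*_X-\theta^*_j,\qquad s_j^2=\E_{\mu_j}\,\xi(j,X,R)^2 .
\]
The residual has mean zero under $\mu_j$. We write $\bar s=\|s\|_\infty$. If the rewards are $\rho$-sub-Gaussian, then $s\preceq\gamma\sigma(\theta^*)+\rho$, and so
\begin{equation}\label{eq:compare}
\|Gs\|_\infty\le\gamma\|G\sigma(\theta^*)\|_\infty+H\|\rho\|_\infty .
\end{equation}

\subsection{Observation model}

We work in the generative model. For each $j\in[D]$ and $m\in[N]$ we observe $(X_{j,m},R_{j,m})\sim\mu_j$, and all these pairs are independent. We write $Z_{j,m}=(j,X_{j,m},R_{j,m})$. Let $\widehat P$ and $\widehat r$ be the empirical transition matrix and mean rewards. The plug-in estimator is $\plug=(I-\gamma\widehat P)^{-1}\widehat r$.

\section{Main results}\label{sec:main}

\subsection{Guarantees for the replay estimator}

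The \emph{replay walk} from state $i$ starts at $S_0=i$. At time $t$ it selects one of the observations made at state $S_t$, collects its reward $R_t$ and moves to its next state $S_{t+1}$. For $t<N$, the selection is uniform among the observations at $S_t$ that have not yet been used. For $t\ge N$, it is uniform among all $N$ of them. The \emph{replay estimator} is
\begin{equation}\label{eq:rep}
\rep_i=\E\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,\text{data}\Big]
=\E\Big[\sum_{t<N}\gamma^tR_t+\gamma^N\plug_{S_N}\,\Big|\,\text{data}\Big].
\end{equation}

Its risk is described by two non-negative matrices,
\[
Q_{ij}=G_{ij}^2\qquad\text{and}\qquad A_{jl}=\gamma^2\sigma_j^2(Ge_l),
\]
through the vector
\begin{equation}\label{eq:v}
v_N=Q\,(NI-A)^{-1}s^2=\sum_{k\ge1}\frac{QA^{k-1}s^2}{N^k}.
\end{equation}
By Lemma~\ref{lem:basic} below, the series converges for $N>2H$.

\begin{theorem}\label{thm:risk}
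There are universal constants $(c_1,c_2)$ such that the following holds. Suppose that $N\ge c_1H\log^2(eH)$. Then $\epsilon_N:=c_2H\log^2N/N\le1/2$, and for every MRP and every state $i$,
\begin{equation}\label{eq:risk}
\Big|\,\E\big(\rep_i-\theta^*_i\big)^2-v_N(i)\Big|\le\epsilon_N\,v_N(i)+\frac{\bar s^2}{N^{10}} .
\end{equation}
\end{theorem}

Neither the hypothesis nor the conclusion involves $D$. The additive term is at most $N^{-9}\|v_N\|_\infty$. To interpret \eqref{eq:v}, write $v_N=Q\tilde s^2/N$, where $\tilde s^2=s^2+A\tilde s^2/N$. This is the asymptotic variance formula with $s$ replaced by $\tilde s$. Errors in the values of the successors of a state act as extra noise at that state, and $A$ measures this feedback.

A simpler upper bound uses the functionals
\[
\nu_i^2=\sum_jG_{ij}^2s_j^2,\qquad\kappa_i^2=\sum_jG_{ij}G_{jj}s_j^2,\qquad\nu=\max_i\nu_i,\qquad\kappa=\max_i\kappa_i .
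\]
Up to a constant factor, $\nu$ is the local complexity of \cite{KPRWJ}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $f\succeq0$ and $u=Gf$, then $\gamma^2G\sigma^2(u)\preceq2G(f\circ u)$.
\item[(b)] The spectral radius of $A$ is at most $2H$, and $(QA^{k-1}s^2)_i\le(2H)^{k-1}\kappa_i^2$ for all $k\ge1$.
\item[(c)] We have $\bar s\le\nu\le\kappa\le\min\{\sqrt H\,\nu,\ \|Gs\|_\infty\}$.
\end{enumerate}
\end{lemma}

Summing the geometric series in part (b) gives, for $N\ge4H$,
\begin{equation}\label{eq:sandwich}
\frac{\nu_i^2}N\le v_N(i)\le\frac{\nu_i^2}N+\frac{4H\kappa_i^2}{N^2}.
\end{equation}

The estimator can be approximated in polynomial time by simulating the second expression in \eqref{eq:rep}. By Lemma~\ref{lem:walk}, averaging $T$ walks adds at most $H^3\bar s^2/T$ to the mean-squared error.

\subsection{Is the replay estimator optimal?}

We give two answers. The first concerns a neighborhood of an arbitrary instance $\mu$. For $M>0$, let $\Pi_{\mu,M}$ be the law of a random MRP $\mu'$ whose components $\mu_j'$ are independent Dirichlet processes with base measures $M\mu_j$~\cite{Fer}. This perturbation creates no new transitions and leaves deterministic rewards unchanged. It moves the mean of any fixed function by $(M+1)^{-1/2}$ of its standard deviation, in root mean square. The local average risk of an estimator $\widehat\theta$ is
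\[
\mathfrak R_i(\widehat\theta)=\E_{\mu'\sim\Pi_{\mu,M}}\,\E_{\mu'}\big(\widehat\theta_i-\theta_i(\mu')\big)^2 .
\]
The second answer concerns the class $\mathfrak M(\bar\nu,\bar\kappa)$ of $D$-state MRPs with $\nu\le\bar\nu$ and $\kappa\le\bar\kappa$. By Lemma~\ref{lem:basic}(c), it suffices to consider $\bar\nu\le\bar\kappa\le\sqrt H\bar\nu$.

\begin{theorem}\label{thm:lb}
There are universal constants $(c_3,c_4,c_5)$ such that the following hold, with infima taken over all estimators.
\begin{enumerate}
\item[(a)] Let $N\ge c_1H\log^2(eH)$ and $c_3H\log N\le M\le N$. For every MRP $\mu$ and every state $i$,
\[
\inf_{\widehat\theta}\mathfrak R_i(\widehat\theta)\ge\Big(1-\frac{c_4M\log N}N\Big)\,\mathfrak R_i(\rep)-\frac{\bar s^2}{N^{10}},
\]
where $\bar s$ is evaluated at $\mu$.
\item[(b)] Let $\gamma\ge1/2$, $N\ge H$, $D>\lceil H^2\rceil^2$ and $0<\bar\nu\le\bar\kappa\le\sqrt H\bar\nu$. Then
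\[
\inf_{\widehat\theta}\ \sup_{\mu\in\mathfrak M(\bar\nu,\bar\kappa)}\ \max_i\ \E\big|\widehat\theta_i-\theta_i(\mu)\big|\ge c_5\Big(\frac{\bar\nu}{\sqrt N}+\frac{\bar\kappa\sqrt H}N\Big).
\]
\end{enumerate}
\end{theorem}

In part (a) we may take $M=\epsilon N/(c_4\log N)$ as soon as $N\gtrsim H\log^2N/\epsilon$. No estimator then saves more than a fraction $\epsilon$ of the risk of replay on a neighborhood of radius about $\sqrt{\log N/(\epsilon N)}$, even if it knows the center. Moreover, by Theorem~\ref{thm:risk}, $\mathfrak R_i(\rep)$ is the average of $v_N(i)$ over the neighborhood, up to the errors in \eqref{eq:risk}.

Part (b) matches the upper bound given by \eqref{eq:risk} and \eqref{eq:sandwich}. Under the hypotheses of both results, the minimax mean-squared error per state over $\mathfrak M(\bar\nu,\bar\kappa)$ is therefore of exact order
\[
\frac{\bar\nu^2}N+\frac{H\bar\kappa^2}{N^2}.
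\]

\subsection{Removing the span term via the median}

We pass to the $\ell_\infty$-norm by the classical median device~\cite{NY}. Let $J$ be the smallest odd integer with $J\ge8L$. Split the data into $J$ blocks with $n=\lfloor N/J\rfloor$ observations per state. On each block compute the replay estimator if $n\ge c_1H\log^2(eH)$, and the plug-in estimator otherwise. Let $\med$ be the entrywise median of the $J$ results.

\begin{corollary}\label{cor:sup}
For every MRP and $\delta\in(0,1)$, the following bounds hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $N\ge CHL\log^2(eH)$, then $|\med_i-\theta_i^*|\le3\sqrt{v_n(i)}+2\bar s/n^5$ for all $i$. In particular,
\begin{equation}\label{eq:sup}
\|\med-\theta^*\|_\infty\le C\Big(\nu\sqrt{\frac LN}+\frac{\kappa\sqrt H\,L}N\Big).
\end{equation}
\item[(b)] If $N\ge CHL$, then $\|\med-\theta^*\|_\infty\le C\|Gs\|_\infty\sqrt{L/N}$.
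\end{enumerate}
\end{corollary}

By \eqref{eq:compare}, part (b) already gives \eqref{eq:PW} without its span term, with $H$ in place of $H^2$ in the sample size, and under finite variance. Pananjady and Wainwright conjectured a span-free bound with this functional for their median-of-means estimator. We obtain it for a different estimator.

Part (a) is stronger, by Lemma~\ref{lem:basic}(c). For $N\gtrsim H^2L$, the right side of \eqref{eq:sup} is at most $C\nu\sqrt{L/N}$, with no further term.

\section{Two examples}

\subsection{The hard example used for the lower bound}\label{sec:hub}

Let $m=\lceil H^2\rceil$ and $q\in[1/H,1]$. The \emph{hub MRP} has a hub, labeled $0$, and $m$ groups of $m$ leaves. One leaf in each group is \emph{active}. Every state stays put with probability $1-q$. Otherwise the hub moves to a uniformly chosen active leaf, and a leaf moves to the hub. The hub has reward zero. Leaf rewards are Gaussian with variance $\varrho^2$ and independent of the transitions. Their mean is $u$ at active leaves and zero at the others.

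For instance, take $q=1$, $u=0$ and $\gamma\ge1/2$. The asymptotic variance averages the reward noise over all $m$ active leaves, and $\nu\asymp\varrho$. The data, however, reveal at most $N$ of these leaves. The second term of \eqref{eq:v} detects this. We have $Q_{00}\ge H^2/4$ and $A_{0l}=\gamma^2(m-1)/m^2$ for active $l$, so that $v_N(0)\gtrsim H^2\varrho^2/N^2$.

\subsection{When does replay improve on plug-in?}\label{sec:layer}

Let $\ell=\lceil H\rceil$ and $m=\ell^6$. The \emph{layered MRP} has $2\ell$ layers of $m$ states each, followed by one absorbing state. A state in an odd layer stays put with probability $1/2$, and otherwise moves to a uniform state of the next layer. A state in an even layer moves to a uniform state of the next layer, or from the last layer to the absorbing state. Let $\theta^*$ equal one on the odd layers and zero elsewhere, and take the noiseless rewards $r=(I-\gamma P)\theta^*$.

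Here $\|Gs\|_\infty\asymp H$ and $\|\theta^*\|_{\rm span}=1$. Proposition~\ref{prop:plug}(b) in the appendix shows that $\|v_N\|_\infty\le2/N$, so $\med$ has error $O(\sqrt{L/N})$ in the range of Corollary~\ref{cor:sup}(a). It also shows that the plug-in error is at least $cH/N$ with high probability, because each odd layer adds a bias of order $1/N$. The ratio $H/\sqrt{NL}$ can be as large as $\sqrt H$, up to logarithms. Thus Theorem~\ref{thm:risk} is false for the plug-in estimator.

\section{Proofs}

We use the following facts throughout. The matrix $G$ satisfies $G\succeq I$ and has row sums $H$. If $\tau_j\ge0$ is the hitting time of $j$, then
\begin{equation}\label{eq:hit}
G_{ij}=G_{jj}\,\E_i\gamma^{\tau_j}\le G_{jj}\le H .
\end{equation}
Set $K=2\lceil4\log N\rceil$. If $c_1$ is large enough, the condition $N\ge c_1H\log^2(eH)$ makes $K^2H/N$ smaller than any prescribed constant. For integers $p\ge1$ we have $\sum_t\gamma^t(t+1)^p\le p!\,H^{p+1}$. Taking $p=K/2$ gives
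\begin{equation}\label{eq:sum}
\sum_{t\ge0}\gamma^t\Big(\frac{2(t+1)}{x}\Big)^{K/2}\le H\Big(\frac{KH}x\Big)^{K/2}\le\frac H{N^8}\qquad\text{for all }x\ge e^2KH .
\end{equation}
Since $2^K\ge N$, we also have
\begin{equation}\label{eq:late}
t+1\le\big(2(t+1)/N\big)^K\qquad\text{for all }t\ge N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:risk}}

Fix the starting state $i$, and let $\zeta_t=\xi(S_t,S_{t+1},R_t)$. Write $U_t^n=\E[\zeta_t\mid\text{data}]$ when the walk is run with sample size $n$ in place of $N$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{t\ge0}\gamma^tR_t-\theta_i^*=\sum_{t\ge0}\gamma^t\zeta_t,\qquad\text{and hence}\qquad\rep_i-\theta_i^*=\sum_{t\ge0}\gamma^tU_t^N .
\end{equation}

\begin{lemma}\label{lem:walk}
For any sample size $n$, we have $\E\zeta_t^2\le\bar s^2$ if $t<n$, and $\E\zeta_t^2\le(t+1)\bar s^2$ for all $t$. The second bound also holds when the data come from $\mu'\sim\Pi_{\mu,M}$, with $\xi$ and $\bar s$ still defined by $\mu$.
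\end{lemma}

We expand \eqref{eq:tele} into orthogonal U-statistics, discard those of order above $K$, and compute the variance of the rest. The lemmas are proved afterwards.

\paragraph{Step 1: Hoeffding decomposition.}
A kernel of order $k$ is a function $h(z_1,\dots,z_k)$ of triples $z_a=(j_a,x_a,R_a)$. For $\bj\in[D]^k$, let $\E_\bj$ denote expectation with the states fixed at $\bj$ and with independent pairs $(x_a,R_a)\sim\mu_{j_a}$. Let $(n)_\bj=\prod_l(n)_{\alpha_l}$, where $\alpha_l$ is the multiplicity of $l$ in $\bj$. For $n\ge k$, define
\[
\U_n(h)=\sum_{\bj\in[D]^k}\frac1{(n)_\bj}\sum_{m_1,\dots,m_k}h(Z_{j_1,m_1},\dots,Z_{j_k,m_k}).
\]
The inner sum runs over the $(n)_\bj$ tuples in $[n]^k$ for which the pairs $(j_a,m_a)$ are distinct.

Call $h$ \emph{degenerate} if integrating any one pair $(x_a,R_a)$ against $\mu_{j_a}$ gives zero. For degenerate kernels, two summands are uncorrelated unless they involve the same set of observations. Statistics of different orders are therefore orthogonal. Let $\tilde h$ be the average of $h$ over permutations of its arguments. Then $\U_n(h)=\U_n(\tilde h)$, and so
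\begin{equation}\label{eq:Uvar}
\E\,\U_n(h)^2=k!\sum_\bj\frac{\E_\bj\tilde h^2}{(n)_\bj}.
\end{equation}
Put
\[
\mathcal N(h)=k!\sum_\bj\E_\bj\tilde h^2=\sum_\pi\sum_\bj\E_\bj\big[h(z)h(z_\pi)\big],
\]
where $\pi$ ranges over permutations of $[k]$ and $z_\pi=(z_{\pi(1)},\dots,z_{\pi(k)})$. From \eqref{eq:Uvar} we obtain
\begin{align}
n^{-k}\mathcal N(h)\le\E\,\U_n(h)^2&\le(n-k+1)^{-k}\mathcal N(h)&&\text{for }n\ge k,\label{eq:U1}\\
\E\,\U_N(h)^2&\le(n/N)^k\,\E\,\U_n(h)^2&&\text{for }k\le n\le N.\label{eq:U2}
\end{align}

Let $t<n$. Consider a sequence of $t+1$ distinct observations that forms a path from $i$, with states $\bj$. The walk follows it with probability $1/(n)_\bj$. Thus $U_t^n$ is $\U_n$ applied to the kernel
\[
\mathbf 1\{j_1=i\}\prod_{a=1}^{t}\mathbf 1\{x_a=j_{a+1}\}\ \xi(z_{t+1}).
\]
Write each indicator in the product as $P_{j_aj_{a+1}}+(e_{x_a}-p_{j_a})^\top e_{j_{a+1}}$ and expand. A position that receives the first summand no longer depends on its observation. Its sample index can be averaged out, because a subtuple of a uniform admissible tuple is again uniform. Summing over its state then produces a power of $P$. We obtain
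\begin{equation}\label{eq:hoef}
U_t^n=\sum_{k=1}^{t+1}\U_n(h_{k,t}),
\end{equation}
with the degenerate kernels
\[
h_{k,t}(z)=\sum_{\substack{t_1,\dots,t_k\ge0\\t_1+\dots+t_k=t+1-k}}(P^{t_1})_{ij_1}\prod_{a=1}^{k-1}\Big[(e_{x_a}-p_{j_a})^\top P^{t_{a+1}}e_{j_{a+1}}\Big]\,\xi(z_k).
\]
These do not depend on $n$, and they vanish for $k>t+1$. Their discounted sum converges in $L^2$ to
\[
g_k(z):=\sum_t\gamma^th_{k,t}(z)=G_{ij_1}\prod_{a=1}^{k-1}\Big[\gamma(e_{x_a}-p_{j_a})^\top Ge_{j_{a+1}}\Big]\,\xi(z_k).
\]

\paragraph{Step 2: Truncation.}
Let $\Lambda=\sum_{k\le K}\U_N(g_k)$. We claim that
\begin{equation}\label{eq:trunc}
\|\rep_i-\theta_i^*-\Lambda\|_2\le\bar s/N^7 .
\end{equation}
Apply \eqref{eq:hoef} with $n=t+1$. Orthogonality, Jensen's inequality and Lemma~\ref{lem:walk} give
\begin{equation}\label{eq:budget}
\sum_{k\le t+1}\E\,\U_{t+1}(h_{k,t})^2\le\bar s^2\qquad\text{for every }t .
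\end{equation}
Put $\Lambda_t=\sum_{k\le K}\U_N(h_{k,t})$, so that $\Lambda=\sum_t\gamma^t\Lambda_t$. If $t<N$, then \eqref{eq:hoef}, \eqref{eq:U2} and \eqref{eq:budget} yield
\[
\|U_t^N-\Lambda_t\|_2^2\le\big((t+1)/N\big)^K\bar s^2 .
\]
If $t\ge N$, apply \eqref{eq:U1} with $n=N$ and with $n=t+1$. Since $K\le N/2$, inequality \eqref{eq:budget} gives $\|\Lambda_t\|_2^2\le(2(t+1)/N)^K\bar s^2$. The same bound holds for $\|U_t^N\|_2^2$, by Lemma~\ref{lem:walk} and \eqref{eq:late}. In both cases,
\[
\|U_t^N-\Lambda_t\|_2\le2\bar s\big(2(t+1)/N\big)^{K/2}.
\]
Summing over $t$ and using \eqref{eq:sum} with $x=N$ proves \eqref{eq:trunc}.

\paragraph{Step 3: The variance of $\Lambda$.}
Let $B_{jl}=\sqrt{A_{jl}}$. The factors of $g_k$ are independent under $\E_\bj$, so
\[
W(\bj):=(\E_\bj g_k^2)^{1/2}=G_{ij_1}B_{j_1j_2}\cdots B_{j_{k-1}j_k}s_{j_k}.
\]
The identity permutation therefore contributes $w_k:=\sum_\bj W(\bj)^2=(QA^{k-1}s^2)_i$ to $\mathcal N(g_k)$. For the other permutations, Cauchy--Schwarz gives $|\E_\bj[g_k(z)g_k(z_\pi)]|\le W(\bj)W(\bj_\pi)$. Hence
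\begin{equation}\label{eq:major}
|\mathcal N(g_k)-w_k|\le\bar w_k-w_k,\qquad\text{where }\bar w_k=\sum_\pi\sum_\bj W(\bj)W(\bj_\pi).
\end{equation}
The ratio $\bar w_k/w_k$ can be as large as $k!$. The next lemma shows that the excess can be charged to terms of lower order.

\begin{lemma}\label{lem:cross}
If $N>3HK$, then $\displaystyle\sum_{k\le K}\frac{\bar w_k}{N^k}\le\sum_{k\le K}\frac{w_k}{(N-3HK)^k}$.
\end{lemma}

Let $v'=\sum_{k\le K}w_k/N^k$. The lemma and \eqref{eq:major} give
\[
\Big|\sum_{k\le K}\frac{\mathcal N(g_k)}{N^k}-v'\Big|\le\Big[\Big(1-\frac{3HK}N\Big)^{-K}-1\Big]v'\le\frac{CHK^2}N\,v' .
\]
By orthogonality and \eqref{eq:U1}, $\E\Lambda^2$ lies between $1$ and $(1-K/N)^{-K}$ times the sum on the left. Therefore $|\E\Lambda^2-v'|\le CHK^2v'/N$.

Lemma~\ref{lem:basic}(b) and the bound $\kappa_i\le H\bar s$ show that
\[
0\le v_N(i)-v'\le2(2H/N)^KH^2\bar s^2/N\le\bar s^2/N^{14}.
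\]
Finally, \eqref{eq:trunc} and the inequality $2ab\le a^2/N+Nb^2$ give
\[
\big|\E(\rep_i-\theta_i^*)^2-\E\Lambda^2\big|\le\E\Lambda^2/N+(N+1)\bar s^2/N^{14}.
\]
Together these three estimates prove \eqref{eq:risk}. Increasing $c_1$ if necessary ensures that $\epsilon_N\le1/2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cross}}

Equip real polynomials in $y_1,\dots,y_D$ with the Fischer, or Bargmann--Fock, inner product~\cite{Bar}. Distinct monomials are orthogonal, and $\|y^\alpha\|^2=\prod_l\alpha_l!$. Equivalently, $\langle y_{j_1}\cdots y_{j_k},\,y_{l_1}\cdots y_{l_k}\rangle$ is the number of permutations $\pi$ with $\bj_\pi=(l_1,\dots,l_k)$. Multiplication by $y_j$ is adjoint to $\partial_j$, so
\begin{equation}\label{eq:F1}
\Big\|\sum_jy_jF_j\Big\|^2=\sum_j\|F_j\|^2+\sum_{j,l}\langle\partial_lF_j,\partial_jF_l\rangle .
\end{equation}
If the $F_j$ are homogeneous of degree $d$, Euler's identity gives $\sum_l\|\partial_lF_j\|^2=d\|F_j\|^2$. By Cauchy--Schwarz, it follows that
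\begin{equation}\label{eq:F2}
\Big\|\sum_jy_jF_j\Big\|^2\le(d+1)\sum_j\|F_j\|^2 .
\end{equation}

Let $Y=\operatorname{diag}(y)$, and define the row vectors $\phi_k=e_i^\top G(YB)^k$. For $f\succeq0$, put $F_k^f=\sum_jy_j\phi_{k-1,j}f_j$. Then
\[
\bar w_k=\|F_k^s\|^2\qquad\text{and}\qquad\phi_{k,l}=F_k^{Be_l}.
\]
With $\beta=3HK$, we claim that
\begin{equation}\label{eq:rec}
\|F_k^f\|^2\le\sum_{d=0}^{k-1}\beta^d\sum_l\|\phi_{k-1-d,l}\|^2f_l^2\qquad\text{for }1\le k\le K .
\end{equation}

Apply \eqref{eq:F1} to $F_k^f$. The first sum is the term $d=0$ of \eqref{eq:rec}. For the second, let $a=\sum_{t\ge0}(3H)^{-t}A^t\mathbf 1$. By Lemma~\ref{lem:basic}(b), this vector is finite and positive, and it satisfies $Aa\preceq3Ha$. A weighted arithmetic-geometric mean inequality and the symmetry between $j$ and $l$ give
\begin{equation}\label{eq:schur}
\sum_{j,l}f_jf_l\langle\partial_l\phi_{k-1,j},\partial_j\phi_{k-1,l}\rangle\le\sum_lf_l^2\sum_j\frac{a_j}{a_l}\|\partial_l\phi_{k-1,j}\|^2 .
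\end{equation}
Note that we have paired $f_l$, rather than $f_j$, with $\partial_l\phi_{k-1,j}$. The product rule gives
\[
\partial_l\phi_{k-1,j}=\sum_{d=1}^{k-1}\phi_{k-1-d,l}\,\big[B(YB)^{d-1}\big]_{lj}.
\]
Apply \eqref{eq:F2} to each of the $d-1$ factors $Y$ in the bracket, starting from the right. All degrees are below $K$, so the $d$th summand has squared norm at most $K^{d-1}\|\phi_{k-1-d,l}\|^2(A^d)_{lj}$. There are fewer than $K$ summands, and therefore
\[
\|\partial_l\phi_{k-1,j}\|^2\le\sum_{d=1}^{k-1}K^d\,\|\phi_{k-1-d,l}\|^2(A^d)_{lj}.
\]
Substituting into \eqref{eq:schur} and using $A^da\preceq(3H)^da$ proves \eqref{eq:rec}.

Let $b_k$ be the row vector with entries $\|\phi_{k,l}\|^2$, so that $b_0=e_i^\top Q$. Taking $f=Be_l$ and $f=s$ in \eqref{eq:rec} gives
\[
b_k\preceq\sum_{d=0}^{k-1}\beta^db_{k-1-d}A\qquad\text{and}\qquad\bar w_k\le\sum_{d=0}^{k-1}\beta^db_{k-1-d}\,s^2 .
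\]
On unrolling the recursion, each composition of $k$ into $p$ positive parts contributes $\beta^{k-p}w_p$. Hence $\bar w_k\le\sum_{p=1}^k\binom{k-1}{p-1}\beta^{k-p}w_p$, and
\[
\sum_{k\le K}\frac{\bar w_k}{N^k}\le\sum_{p\le K}\frac{w_p}{N^p}\sum_{k\ge p}\binom{k-1}{p-1}\Big(\frac\beta N\Big)^{k-p}=\sum_{p\le K}\frac{w_p}{(N-\beta)^p}.
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:basic}}

Part (a) is a form of the total variance argument of \cite{AMK}. Since $\gamma Pu=u-f$,
\[
\gamma^2\sigma^2(u)=\gamma^2Pu^2-(u-f)^2\preceq-(I-\gamma P)u^2+2f\circ u .
\]
Multiplying by $G$ proves the claim.

For part (b), let $\Gamma=\operatorname{diag}(G_{11},\dots,G_{DD})$. Taking $f=e_l$ in part (a) gives $GA\preceq2G\Gamma\preceq2HG$. Thus $A^k\preceq GA^k\preceq(2H)^kG$, which bounds the spectral radius. By \eqref{eq:hit} we have $Q\preceq G\Gamma\preceq HG$, which covers $k=1$. For $k\ge2$,
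\[
QA^{k-1}\preceq H\,GA^{k-2}A\preceq H(2H)^{k-2}GA\preceq(2H)^{k-1}G\Gamma .
\]
It remains to note that $\kappa_i^2=(G\Gamma s^2)_i$.

For part (c), we have $s_j\le G_{jj}s_j\le\nu_j\le\kappa_j$. Consequently $\kappa_i^2\le\nu^2\sum_jG_{ij}=H\nu^2$, and also $\kappa_i^2\le\kappa\,(Gs)_i$. \qed

\subsubsection{Proof of Lemma~\ref{lem:walk}}

The walk chooses indices without looking at unused observations. Given its history, an unused observation at state $j$ therefore has law $\mu_j$. This proves the first bound.

Under the prior, suppose that the observations $\omega_1,\dots,\omega_k$ have already been used at $j$. By the urn representation of the Dirichlet process~\cite{BM}, an unused one has conditional law
\begin{equation}\label{eq:urn}
\frac{M\mu_j+\delta_{\omega_1}+\dots+\delta_{\omega_k}}{M+k}.
\end{equation}
In both settings, the conditional law of the observation selected at time $t$ is a mixture of $\mu_{S_t}$ and point masses at observations already used at $S_t$. Repeating an observation does not increase $\max_{t'\le t}\zeta_{t'}^2$. The expectation of this maximum therefore grows by at most $\bar s^2$ per step. \qed

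\subsection{Proof of Corollary~\ref{cor:sup}}

Suppose that each block estimates $\theta_i^*$ to within $x_i$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-J/8}\ge1-\delta/D$. A union bound then covers all states.

If the blocks use replay, Theorem~\ref{thm:risk} and Chebyshev's inequality allow $x_i=3\sqrt{v_n(i)}+2\bar s/n^5$. Inequality \eqref{eq:sup} follows from \eqref{eq:sandwich}, because $\bar s\le\nu$ and $n\asymp N/L$. Since $\nu\le\kappa\le\|Gs\|_\infty$ and $HL\le N$, part (b) follows as well.

If the blocks use the plug-in estimator, then only part (b) applies, and $n\ge H$. Proposition~\ref{prop:plug}(a) and Markov's inequality allow $x_i=C\|Gs\|_\infty/\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}, part (a)}

All expectations in this subsection refer to the joint law of $\mu'\sim\Pi=\Pi_{\mu,M}$ and the data. Call a statistic \emph{symmetric} if it is unchanged by permuting the observations at any one state. For $k\le n$ and $\alpha\in\{0,\dots,n\}^D$, put
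\[
\lambda_n(k)=\prod_{a=0}^{k-1}\frac{n-a}{n+M+a},\qquad\lambda_n(\alpha)=\prod_j\lambda_n(\alpha_j),\qquad|\alpha|=\sum_j\alpha_j .
\]
The following polynomial eigenstructure of conjugate priors is classical; see \cite{DKS,Pec}. We include a proof of the form that we need.

\begin{lemma}\label{lem:spec}
There are mutually orthogonal closed subspaces $\mathcal E_\alpha\subset L^2(\Pi)$, not depending on $n$, with the following property. Let $\psi\in L^2$ be a symmetric statistic of $n$ observations per state. Let $f=\E[\psi\mid\mu']$, and let $f_\alpha$ be its projection onto $\mathcal E_\alpha$. Then, with sums over $\alpha\in\{0,\dots,n\}^D$,
\[
f=\sum_\alpha f_\alpha,\qquad\|\psi\|_2^2=\sum_\alpha\frac{\|f_\alpha\|_2^2}{\lambda_n(\alpha)},\qquad\big\|\E[f\mid{\rm data}]\big\|_2^2=\sum_\alpha\lambda_n(\alpha)\|f_\alpha\|_2^2 .
\]
\end{lemma}

We keep $\theta^*$ and $\xi$ as defined by the center $\mu$. The identity \eqref{eq:tele} holds for any data. Given $\mu'$, the first $n$ steps of the walk with sample size $n$ form a trajectory of $\mu'$. Hence $f_t=\E[U_t^n\mid\mu']$ is the same for all $n>t$, and telescoping gives $\theta_i(\mu')-\theta_i^*=\sum_t\gamma^tf_t$. Define
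\[
\psi=\sum_{t<N}\gamma^tU_t^N,\qquad f=\E[\psi\mid\mu']=\sum_{t<N}\gamma^tf_t .
\]
Lemma~\ref{lem:walk} bounds both $\|U_t^n\|_2$ and $\|f_t\|_2$ by $\bar s\sqrt{t+1}$. By \eqref{eq:late} and \eqref{eq:sum},
\begin{equation}\label{eq:tails}
\|\rep_i-\theta_i^*-\psi\|_2\le\bar s/N^7,\qquad\|\theta_i(\mu')-\theta_i^*-f\|_2\le\bar s/N^7 .
\end{equation}
By Lemma~\ref{lem:spec}, the risk of $\psi$ and the Bayes risk for estimating $f$ are, respectively,
\[
\mathsf R=\sum_\alpha\frac{1-\lambda_N(\alpha)}{\lambda_N(\alpha)}\|f_\alpha\|_2^2\qquad\text{and}\qquad\mathsf B=\sum_\alpha\big(1-\lambda_N(\alpha)\big)\|f_\alpha\|_2^2 .
\]
Choose $c_3$ so that $M\ge e^2KH$. For $|\alpha|\le K$, we have
\[
\lambda_N(\alpha)\ge1-K(M+2K)/N\ge1-3KM/N .
\]

We next show that the terms with $|\alpha|>K$ are negligible. For $0\le a<n\le N$,
\[
\frac{(n-a)(N+M+a)}{(N-a)(n+M+a)}\le\min\Big\{1,\frac{2n}M\Big\}.
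\]
So $\lambda_n(\alpha)/\lambda_N(\alpha)\le(2n/M)^K$ whenever $|\alpha|>K$. Applying Lemma~\ref{lem:spec} to $U_t^{t+1}$ gives, for $t<N$,
\[
\sum_{|\alpha|>K}\frac{\|(f_t)_\alpha\|_2^2}{\lambda_N(\alpha)}\le\Big(\frac{2(t+1)}M\Big)^K\|U_t^{t+1}\|_2^2\le\Big(\frac{2(t+1)}M\Big)^KN\bar s^2 .
\]
The triangle inequality and \eqref{eq:sum} with $x=M$ now yield $\sum_{|\alpha|>K}\|f_\alpha\|_2^2/\lambda_N(\alpha)\le\bar s^2/N^{13}$. Therefore
\[
\mathsf B\ge(1-3KM/N)\,\mathsf R-\bar s^2/N^{13}.
\]

Finally, combine \eqref{eq:tails} with the inequality $(a+b)^2\ge(1-1/N)a^2-Nb^2$. This gives
\[
\inf_{\widehat\theta}\mathfrak R_i(\widehat\theta)\ge\Big(1-\frac1N\Big)\mathsf B-\frac{\bar s^2}{N^{13}},\qquad\mathsf R\ge\Big(1-\frac1N\Big)\mathfrak R_i(\rep)-\frac{4\bar s^2}{N^{13}} .
\]
If $3KM\le N$, chaining the last three inequalities proves the claim. Otherwise the claim is trivial for $c_4$ large enough. \qed

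\subsubsection{Proof of Lemma~\ref{lem:spec}}

First consider a single state $j$. For a bounded function $h$ of $k$ observations, let $f_h=\int h\,d(\mu_j')^{\otimes k}$. For $k\le n$, let $u_h$ be the average of $h$ over ordered $k$-tuples of distinct data indices. Let $\mathcal P_k$ be the closure in $L^2$ of the set of such $f_h$. These spaces increase with $k$. Put $\mathcal P_{-1}=\{0\}$ and $\mathcal E_k=\mathcal P_k\ominus\mathcal P_{k-1}$. The operator $Tf=\E[f\mid\text{data}]$ has adjoint $T^*\psi=\E[\psi\mid\mu_j']$, and $T^*u_h=f_h$.

Now $Tf_h$ is the expectation of $h$ over $k$ further draws from the urn \eqref{eq:urn}. With probability $\lambda_n(k)$, these draws copy $k$ distinct data indices, which are then uniformly distributed. Every other outcome involves at most $k-1$ data indices. By symmetry,
\begin{equation}\label{eq:tri}
Tf_h=\lambda_n(k)\,u_h+u_{h'}
\end{equation}
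for some bounded $h'$ of order $k-1$.

It follows that $T^*T-\lambda_n(k)I$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. The self-adjoint operator $T^*T$ preserves both spaces, so it preserves $\mathcal E_k$ and equals $\lambda_n(k)I$ there. In particular, $T$ is bounded below on $\mathcal P_n$, and $T\mathcal P_n$ is closed. By \eqref{eq:tri} and induction on $k$, this image contains every $u_h$ with $k\le n$, and hence every bounded symmetric statistic. Thus $T$ maps $\bigoplus_{k\le n}\mathcal E_k$ onto the symmetric statistics in $L^2$.

Different states are independent, so we may take tensor products and set $\mathcal E_\alpha=\bigotimes_j\mathcal E_{\alpha_j}$. Every symmetric $\psi$ is then $\sum_\alpha Tg_\alpha$ with $g_\alpha\in\mathcal E_\alpha$, and $f_\alpha=\lambda_n(\alpha)g_\alpha$. All three identities follow. \qed

\subsection{Proof of Theorem~\ref{thm:lb}, part (b)}

We use Le Cam's method with Pinsker's inequality~\cite[Chapter 2]{Tsy}. Suppose that two mixtures of instances have data laws with Kullback--Leibler divergence at most $1/2$. Suppose also that the value at some state is constant on each mixture, and that the two constants differ by $\Delta$. Then every estimator errs by at least $\Delta/2$, with probability at least $1/4$, on some instance. In both constructions, unused states are absorbing with reward zero.

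\paragraph{The first term.}
Take one absorbing state with Gaussian rewards of standard deviation $\bar\nu/H$ and mean either $0$ or $\bar\nu/(H\sqrt N)$. Then $\nu=\kappa=\bar\nu$, the divergence is $1/2$, and $\Delta=\bar\nu/\sqrt N$.

\paragraph{The second term.}
Use the hub MRP of Section~\ref{sec:hub} with
\[
q=\frac{\bar\kappa^2}{H\bar\nu^2},\qquad\varrho=\frac{q\bar\nu}4,\qquad u\in\{0,u_1\},\qquad u_1=\frac{\varrho}{2N\sqrt q}.
\]
Under both hypotheses, choose the active leaf of each group uniformly and independently.

Put $\tau=1/(1-\gamma+\gamma q)$ and $\chi=\gamma q\tau$. Then $\tau\le1/q$ and $1-\chi=\tau/H$. Since $q\ge1-\gamma$, we also have $\chi\ge\gamma/(1+\gamma)\ge1/3$. Solving the Bellman equations gives
\[
\theta_{\rm active}=\frac{Hu}{1+\chi},\qquad\theta_0=\chi\,\theta_{\rm active},\qquad\theta_{\rm inactive}=\chi\,\theta_0 .
\]
The separation at the hub is therefore $\Delta\ge Hu_1/4=\bar\kappa\sqrt H/(32N)$.

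We next check that the instances belong to the class. The value of each leaf differs from $\theta_0$ by at most $\tau u\le u/q$. At any state, the transition thus contributes at most $u_1^2/q\le\varrho^2/(Hq)^2$ to the residual variance. Hence $s_0\le\varrho/(Hq)$, and $s_l^2\le2\varrho^2$ at each leaf $l$.

A path to a leaf $l$ from any state $x\ne l$ passes through the hub. By symmetry, $G_{xl}\le H/m$ if $l$ is active, and $G_{xl}=0$ otherwise. Also $G_{ll}\le\tau+H/m\le2/q$. It follows that
\[
\nu^2\le\frac{\varrho^2}{q^2}+2\varrho^2\Big(\frac4{q^2}+\frac{H^2}m\Big)\le\frac{11\varrho^2}{q^2}\le\bar\nu^2,\qquad\kappa^2\le\frac{\varrho^2}{q^2}+\frac{4H\varrho^2}q\le\frac{5H\varrho^2}q\le\bar\kappa^2 .
\]

It remains to bound the divergence of the hypothesis $u=u_1$ from $u=0$. The transitions have the same law under both, so we condition on them. They reveal the active leaf in at most $Nq$ groups on average. In the other groups, the active leaves remain uniform and independent. Let $x=Nu_1^2/\varrho^2=1/(4Nq)\le1/4$. A revealed group contributes $x/2$. An unrevealed group contributes at most its $\chi^2$-divergence, which is $(e^x-1)/m$. The total is at most $1/8+e^{1/4}-1<1/2$. \qed

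\medskip
When $q=1$, these instances have $\|\theta^*\|_{\rm span}\le\bar\nu/N$ and $\Delta\gtrsim H\bar\nu/N$. Fix any $\delta<1/4$. For $H\le N\ll H^2/\log H$, no estimator can then guarantee an error of order $\nu\sqrt{L/N}+HL\|\theta^*\|_{\rm span}/N$ on all instances.

\section{Discussion}

For sample sizes between $H$ and $H^2$, the asymptotic variance does not describe the risk of policy evaluation. Some instances force a larger error on every estimator. On others, the plug-in estimator has a large bias that can be avoided. The vector $v_N$ gives the risk of replay on all instances, down to $N\asymp H\log^2H$.

Several questions remain. Theorem~\ref{thm:lb}(a) averages over a neighborhood, and does not say that $v_N$ is a lower bound at each single instance. Our lower bounds also do not track the factor $L$. The median replaces $v_N$ by roughly $v_{N/L}$, and we do not know whether the $\ell_\infty$-error $\sqrt{L\|v_N\|_\infty}$ is attainable under finite variance. Nor do we know whether the factor $\log^2H$ in the sample size is needed. Finally, our bounds involve population quantities. It would be useful to have data-dependent versions, as in \cite[Theorem 1(a)]{PW} and \cite{KXWJ}, at the present sample sizes.

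\appendix
\section{Behavior of the plug-in estimator}

\begin{proposition}\label{prop:plug}
\begin{enumerate}
\item[(a)] For every MRP and every $N\ge H$, we have $\max_i\E|\plug_i-\theta_i^*|\le C\|Gs\|_\infty/\sqrt N$.
\item[(b)] Let $H\ge20$ and $4H\le N\le H^2$. The layered MRP of Section~\ref{sec:layer} satisfies $\|v_N\|_\infty\le2/N$, while $\|\plug-\theta^*\|_\infty\ge cH/N$ with probability at least $1-C/H$.
\end{enumerate}
\end{proposition}

Write $\widehat G=(I-\gamma\widehat P)^{-1}$, and let $\bar\xi_j$ be the sample mean of $\xi$ at state $j$. The plug-in error is $\Delta=\plug-\theta^*=\widehat G\bar\xi$.

\subsection{Proof of Proposition~\ref{prop:plug}, part (a)}

We leave out one row, in the spirit of \cite{PW}. Fix $j$, and let $\E'$ denote expectation given the data at all other states. By \eqref{eq:hit} applied to $\widehat P$, the ratios $\eta_x=\widehat G_{xj}/\widehat G_{jj}\in[0,1]$ do not depend on the data at $j$. Moreover $\widehat G_{ij}=\eta_i/\bar Y$, where $\bar Y$ is the average of the $N$ variables $1-\gamma\eta_{X_{j,m}}\in[1/H,1]$.

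Let $q=\E'\bar Y\ge1/H$. The conditional variance of $\bar Y$ is at most $q/N$. By the Chernoff bound, $\bar Y<q/2$ has conditional probability at most $e^{-Nq/8}$. Hence
\[
\E'\big(q/\bar Y-1\big)^2\le\frac4{Nq}+(qH)^2e^{-Nq/8}\le\frac{4H}N+\frac{128H^2}{N^2}\le\frac{132H}N .
\]
Jensen's inequality gives $\eta_i/q\le\E'\widehat G_{ij}$. Let $\overline G=\E\widehat G$, and let $\bar\varphi$ be the sample mean at state $j$ of a fixed centered function with standard deviation $\varsigma$. Since $\E'\bar\varphi=0$, Cauchy--Schwarz yields
\begin{equation}\label{eq:loo}
\E\big[\widehat G_{ij}|\bar\varphi|\big]\le\frac{13\,\overline G_{ij}\,\varsigma}{\sqrt N},\qquad\big|\E[\widehat G_{ij}\bar\varphi]\big|\le\frac{12\sqrt H\,\overline G_{ij}\,\varsigma}N .
\end{equation}

Define $\beta=\sup\{\|\overline Gf\|_\infty:f\succeq0,\ \|Gf\|_\infty\le1\}$, which is at most $H$. Take such an $f$ and put $u=Gf$. Then $\widehat Gf=u+\gamma\widehat G(\widehat P-P)u$, and Lemma~\ref{lem:basic}(a) gives $\|G\gamma^2\sigma^2(u)\|_\infty\le2$. The rows of $\overline G$ sum to $H$. The second bound in \eqref{eq:loo} and Cauchy--Schwarz therefore give
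\[
(\overline Gf)_i\le1+\frac{12\sqrt H}N\big(\overline G\,\gamma\sigma(u)\big)_i\le1+\frac{12H}N\big(\overline G\,\gamma^2\sigma^2(u)\big)_i^{1/2}\le1+12\sqrt{2\beta}.
\]
Thus $\beta\le1+12\sqrt{2\beta}$, so $\beta\le C$. The first bound in \eqref{eq:loo} now shows that
\[
\E|\Delta_i|\le13(\overline Gs)_i/\sqrt N\le13\beta\|Gs\|_\infty/\sqrt N,
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:plug}, part (b)}

For a non-absorbing state $l$, we have $G_{ll}\le2$ and $G_{xl}\le2/m$ for $x\ne l$. Over the non-absorbing columns, each row of $Q$ thus sums to at most $4+8\ell/m\le5$. The same holds for $A$, because $A\preceq PQ$. All vectors $A^ks^2$ vanish at the absorbing state, and $\bar s\le1/2$. Hence
\[
\|v_N\|_\infty\le\frac14\sum_{k\ge1}(5/N)^k\le\frac2N .
\]

The plug-in error solves $\Delta=\bar\xi+\gamma\widehat P\Delta$ and satisfies $\|\Delta\|_\infty\le H/2$. At a state in an odd layer, $\bar\xi_j=\gamma(\widehat q-1/2)$, where $\widehat q$ is the observed frequency of the self-loop. At all other states, $\bar\xi_j=0$.

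Let $\bar\Delta_k$ be the average error in layer $k$, so that $\bar\Delta_{2\ell}=0$. For $k<2\ell$, the errors in layer $k$ are independent given the data in later layers. Their conditional mean is $\gamma\bar\Delta_{k+1}$ for even $k$, and $b+a\bar\Delta_{k+1}$ for odd $k$, where
\[
a=\gamma\,\E\frac{1-\widehat q}{1-\gamma\widehat q},\qquad b=\E\frac{\gamma(\widehat q-1/2)}{1-\gamma\widehat q}=\E\frac{\gamma^2(\widehat q-1/2)^2}{(1-\gamma\widehat q)(1-\gamma/2)}\ge\frac{\gamma^2}{4N}.
\]
The ratio defining $a$ lies in $[0,1]$, and it is at least $1-4/H$ when $\widehat q\le3/4$. Chebyshev's inequality gives $\mathbb P(\widehat q>3/4)\le4/N$. Thus $1-10/H\le\gamma a\le1$, and
\[
\E\bar\Delta_1=b\sum_{k=0}^{\ell-1}(\gamma a)^k\ge\frac{cH}N\ge\frac cH .
\]
The law of total variance gives $\Var\bar\Delta_k\le\Var\bar\Delta_{k+1}+H^2/(4m)$, so $\Var\bar\Delta_1\le H^{-3}$. By Chebyshev's inequality, $\|\Delta\|_\infty\ge\bar\Delta_1\ge\frac12\E\bar\Delta_1$ with probability at least $1-C/H$. \qed

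\end{document}
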